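# How Often Does SURE Fail in Ill-Posed Problems? Exact Probabilities and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing Stein's unbiased risk estimator (SURE) in the space of the unknown sometimes returns a regularization parameter that is far too small. We determine how often this happens for Tikhonov regularization and related filters as the discretization is refined. For discretizations of any Hilbert–Schmidt operator, the reconstruction error diverges with asymptotic probability at least 1/2. For regularly decaying singular values $\gamma_k$ we find the exact limit. It is 1/2 if the decay is slower than root-exponential and 1 if it is faster. For Tikhonov regularization with $\gamma_k=e^{-a\sqrt k}$ it is $1/(2\Phi(c))$, where $c=1/(2\sqrt2\,a)$ and $\Phi$ is the standard normal distribution function. In this critical case the error is a random power of the condition number, and we give the law of the exponent. The convolution example in which Lucka et al. observed the instability has exactly the critical decay. The discrepancy principle also diverges with probability 1/2. For $\gamma_k\sim k^{-\beta}$, $\beta>1/2$, the two rules fail on the same data, and the squared error of SURE is then larger by the factor $(4\beta)^{2\beta+1}$.

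## 1 Introduction

Unbiased risk estimation [13] can be applied to an inverse problem in the data space or in the space of the unknown [5]. The second version, called SURE here, targets the error of actual interest. Lucka, Proksch, Brune, Bissantz, Burger, Dette and Wübbeling [11] studied the distribution of the parameter it selects. In their simulations a substantial share of the noise realizations gave useless reconstructions, while the discrepancy principle behaved well. Their theory consists of upper bounds on the deviation of SURE from the risk, which deteriorate with the condition number. Such bounds leave open whether the minimizer is bad, and how often.

There are earlier warnings. Lukas [12] ranked several rules by a measure of asymptotic variability and found the unbiased error method less stable than the discrepancy principle. Oracle inequalities for unbiased risk estimation hold under conditions on the filters and the spectrum [4], but its instability led Cavalier and Golubev to larger penalties [3, 6]. Closest to our starting point is a remark of Golubev [6, after Theorem 2]. He notes that for the Tikhonov filter the fluctuation of the empirical risk grows like the square root of the dimension, so that a data-driven choice may fail. A fluctuation of the same kind is known to limit the discrepancy principle [1, 2]. In contrast, the data-space version of SURE is order optimal under suitable conditions [9].

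We ask for the *probability* that the SURE reconstruction diverges under refinement of the discretization. To our knowledge this quantity has not been studied. One might expect it to be 0 or 1, or to grow gradually with the ill-posedness. Instead it stays at 1/2 over a wide range of operators and moves to 1 on a single scale of decay. We also ask in what sense the discrepancy principle is more robust.

**Formal Introduction.** As in [11], let
$$y=Ax^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_m),$$
where $A=A_m\in\mathbb R^{m\times m}$ is invertible, $\sigma$ is fixed and known, and $\|x^*\|^2=O(m)$. The Tikhonov estimator is $\hat x_\alpha=(A^*A+\alpha I)^{-1}A^*y$, and
$$\mathrm{SURE}(\alpha)=\|A^{-1}y-\hat x_\alpha\|^2-\sigma^2\operatorname{tr}(A^*A)^{-1}+2\sigma^2\operatorname{tr}(A^*A+\alpha I)^{-1}$$
is unbiased for $\mathbb E\|\hat x_\alpha-x^*\|^2$. We measure the error by
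$$\ell_m(\alpha)=\tfrac1m\|\hat x_\alpha-x^*\|^2 .$$
Even the estimate $0$ has bounded error in this normalization. For singular values $\gamma_k=\exp(-ak^s)$, our main result shows that the error of the SURE choice tends to infinity with limiting probability
$$\frac12\quad(0<s<\tfrac12),\qquad \frac1{2\Phi\big(1/(2\sqrt2\,a)\big)}\quad(s=\tfrac12),\qquad 1\quad(s>\tfrac12).$$

Section 2 fixes the setting and Section 3 states the results. Section 4 applies them to the example of [11], and Section 5 concludes. All proofs are in Appendix A.

## 2 SURE for Spectral Regularization

### 2.1 Singular System and Filters

Let $\gamma_1\ge\dots\ge\gamma_m>0$ be the singular values of $A$, written $\gamma_{k,m}$ when the dimension matters. In the singular system the model is $y_i=\gamma_ix_i+\varepsilon_i$ with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. We fix a convex function $r$ on $[0,\infty)$ with
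$$(1-\lambda)_+\le r(\lambda)\le \frac1{1+\lambda}. \tag{1}$$
For $\alpha\in(0,\infty]$ put $\lambda_i=\gamma_i^2/\alpha$, $r_i=r(\lambda_i)$ and $\hat x_{\alpha,i}=(1-r_i)y_i/\gamma_i$. In particular $\hat x_\infty=0$.

Tikhonov regularization is the case $r(\lambda)=1/(1+\lambda)$. Iterated Tikhonov regularization, $r(\lambda)=(1+\lambda/p)^{-p}$, and Showalter's method, $r(\lambda)=e^{-\lambda}$, are also covered. The filter will enter the limiting probabilities only through
$$\kappa=\int_0^\infty\frac{(1-r(\lambda))^2}{\lambda^2}\,d\lambda\in[1,2],$$
and $\kappa=1$ for Tikhonov regularization. The two criteria are
$$\mathrm{SURE}(\alpha)=\sum_{i=1}^m\frac{r_i^2y_i^2-\sigma^2+2\sigma^2(1-r_i)}{\gamma_i^2},\qquad \mathrm{DP}(\alpha)=\sum_{i=1}^m r_i^2y_i^2-m\sigma^2 .$$
Let $\hat\alpha$ be any measurable minimizer of SURE on $(0,\infty]$. One exists because $\mathrm{SURE}(\alpha)\le\mathrm{SURE}(0+)$ for small $\alpha$. The discrepancy principle chooses $\hat\alpha_{\rm DP}=\sup\{\alpha:\mathrm{DP}(\alpha)\le0\}$.

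### 2.2 Blow-Up

**Definition 1.** A rule $\tilde\alpha$ has *blow-up events* $B_m$ if $\mathbb P(B_m\cap\{\ell_m(\tilde\alpha)\le K\})\to0$ for every $K$, and $\ell_m(\tilde\alpha)\mathbf 1_{B_m^c}=O_{\mathbb P}(1)$.

Such events, if they exist, are unique up to events of vanishing probability. The minimizer of the true risk has expected error at most $\|x^*\|^2/m$. A blow-up is therefore always caused by estimating the risk.

**Assumption 1.** We have $\|x^*_m\|^2=O(m)$, and $\gamma_{k,m}\le\bar\gamma_k$ for a non-increasing sequence with $\sum_k\bar\gamma_k^2<\infty$.

The second condition holds for Galerkin discretizations of a Hilbert–Schmidt operator in orthonormal bases.

## 3 Properties of the Selected Reconstruction

### 3.1 Arbitrary Spectra

The standardized noise energy
$$Z_m=\frac{\|\varepsilon\|^2-m\sigma^2}{\sigma^2\sqrt{2m}}$$
is asymptotically standard normal. A positive value is already enough for a blow-up.

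**Theorem 1.** *Let Assumption 1 hold.*

*(a) The rule $\hat\alpha$ has blow-up events $B_m$, and $\mathbb P(\{Z_m>0\}\setminus B_m)\to0$. Hence $\liminf\mathbb P(B_m)\ge1/2$. On $B_m^c$ we have $\ell_m(\hat\alpha)\le\ell_m(\alpha)+o_{\mathbb P}(1)$ for every fixed $\alpha>0$.*

*(b) The rule $\hat\alpha_{\rm DP}$ has blow-up events $\{Z_m>0\}$.*

*(c) Up to events of vanishing probability, $B_m$ is the event that $\alpha=\infty$ does not minimize SURE for the data $y=\varepsilon$. In particular it does not depend on $x^*$.*

Suppose, for instance, that the $\gamma_k$ do not depend on $m$ and that $x_i=\sqrt m f_i$ with $f\in\ell^2$. Then (a) shows that the error tends to $0$ on $B_m^c$ and to $\infty$ on $B_m$.

### 3.2 Dependence on the Ill-Posedness

Let $W$ be a standard Brownian motion. For $0\le c<\infty$ define
$$U_c=\sup\{u\in[0,1]:W(1-u^2)>cu\},\qquad\sup\emptyset=0,$$
and put $U_\infty=0$. Note that $U_0=1$ almost surely. Let
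$$N(\alpha)=\#\{i:\gamma_i^2\ge\alpha\}$$
count the modes that are effectively inverted. The following is our main result.

**Theorem 2.** *Let Assumption 1 hold, let $\gamma_{k,m}=\gamma_k$ be independent of $m$, and suppose that*
$$2\sqrt k\,\log(\gamma_k/\gamma_{k+1})\to a\in[0,\infty].$$
*Put $c=\kappa/(2\sqrt2\,a)\in[0,\infty]$. Then*
$$\mathbb P(B_m)\to\frac1{2\Phi(c)}\qquad\text{and}\qquad \frac{N(\hat\alpha)}m\xrightarrow{d}U_c^2 .$$
*If $0<a<\infty$, then moreover*
$$\frac{\log(1+\ell_m(\hat\alpha))}{2\log\operatorname{cond}(A_m)}\xrightarrow{d}U_c .$$
*In this case the law of $U_c$ is determined by*
$$\mathbb E\,U_c^p=\frac{\mathbb E\,Z_+^p}{\mathbb E\,(Z+c)_+^p},\qquad p>0,\quad Z\sim\mathcal N(0,1). \tag{2}$$

The proof rests on a uniform approximation (Lemma 1). After multiplication by $\alpha$, SURE compares a random walk, the centered noise energy in the modes below $\alpha$, with the number of $\gamma_i^2$ of order $\alpha$. The walk has size $\sqrt m$. The count has this size in the bulk of the spectrum exactly when the decay is root-exponential.

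Theorem 2 requires regular gaps. If only the overall decay is known, the regular spectrum is the most favourable case.

**Theorem 3.** *Let Assumption 1 hold. Suppose that for some $0<a<\infty$*
$$m^{-1/2}\log(1/\gamma_{\lfloor tm\rfloor,m})\to a\sqrt t\qquad\text{for all }t\in(0,1). \tag{3}$$
*Then, with $c=\kappa/(2\sqrt2\,a)$ and for every $u\in(0,1)$,*
$$\liminf\mathbb P(B_m)\ge\frac1{2\Phi(c)},\qquad \liminf\mathbb P\big(\ell_m(\hat\alpha)\ge e^{2au\sqrt m}\big)\ge\mathbb P(U_c>u).$$

For exponential decay, SURE gains only a bounded factor over not regularizing at all.

**Theorem 4.** *Let $\|x_m^*\|^2=O(m)$ and $\gamma_{k,m}=\gamma_k$, with $1<q_1\le\gamma_k/\gamma_{k+1}\le q_2<\infty$ for all $k$. Then*
$$\|A^{-1}y-x^*\|\,/\,\|\hat x_{\hat\alpha}-x^*\|=O_{\mathbb P}(1).$$

### 3.3 Discrepancy Principle

By Theorem 1, SURE asymptotically fails whenever the discrepancy principle does. In the setting of Theorem 2, the converse holds with conditional probability tending to $\Phi(c)$. For polynomial decay we can compare the errors themselves.

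**Theorem 5.** *Consider Tikhonov regularization with $\|x_m^*\|^2=O(m)$, $\gamma_{k,m}=\gamma_k$ and $k^\beta\gamma_k\to1$.*

*(a) If $0<\beta\le1/2$, then $\ell_m(\hat\alpha)=O_{\mathbb P}(1)$.*

*(b) If $\beta>1/2$, put $\theta=1/(2\beta)$, $J=\pi\theta/\sin(\pi\theta)$ and $K_\beta=\theta J\big(\sqrt2/((1+\theta)J)\big)^{2\beta+1}$. Then*
$$m^{1/2-\beta}\,\ell_m(\hat\alpha_{\rm DP})=\sigma^2K_\beta\,(Z_m)_+^{2\beta+1}+o_{\mathbb P}(1),$$
$$m^{1/2-\beta}\,\ell_m(\hat\alpha)=(4\beta)^{2\beta+1}\,\sigma^2K_\beta\,(Z_m)_+^{2\beta+1}+o_{\mathbb P}(1).$$

Part (a) shows that, among power laws, the Hilbert–Schmidt condition is exactly the threshold for blow-up. In part (b) the two rules diverge at the same rate and on the same data. The advantage of the discrepancy principle is a constant factor, but a large one: 64 for $\beta=1$ and 32768 for $\beta=2$.

### 3.4 Local vs Global Minima

Two kinds of bad realization are displayed in [11, Section 4.4]. In one, SURE has a reasonable local minimum besides a bad global one. In the other, a search among reasonable parameters finds no clear minimum. Asymptotically, the sign of $Z_m$ separates these situations.

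**Proposition 1.** *Consider Tikhonov regularization under Assumption 1. The largest local minimizer of SURE in $(0,\infty]$ has blow-up events $\{Z_m>0\}$.*

A local search can thus lower the failure probability to 1/2. The proof shows that no other choice of local minimizer lowers it further.

## 4 The Convolution Example

The example of [11, Section 2.2] is the 1-periodic convolution with the kernel $k_l(t)\propto f(t/l)$ of mass one, where $0<l\le1/2$ and
$$f(t)=\exp\big(-1/(1-t^2)\big)\mathbf 1_{\{|t|<1\}} .$$
Its matrix is $(A_m)_{ij}=m\int_{E_i}\int_{E_j}k_l(s-t)\,dt\,ds$, for the partition of the period into $m$ equal intervals $E_i$. We take these integrals to be exact. The Fourier transform of $f$ decays root-exponentially [7], which places the example at the transition.

**Corollary 1.** *Along the $m$ for which $A_m$ is invertible, (3) holds with $a=\sqrt{\pi l}$. Hence, for Tikhonov regularization and any signals with $\|x_m^*\|^2=O(m)$,*
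$$\liminf\mathbb P(B_m)\ge\frac1{2\Phi(1/\sqrt{8\pi l})}.$$

The signal used in [11] satisfies this condition. Rounded down, the bound is as follows.

| $l$ | 0.02 | 0.04 | 0.06 | 0.08 | 0.1 |
|---|---|---|---|---|---|
| lower bound | 0.54 | 0.59 | 0.63 | 0.65 | 0.67 |

The Fourier transform of $f$ oscillates, so Theorem 2 does not apply and we claim only an inequality. The values are asymptotic and do not predict the frequencies observed at $m=64$.

## 5 Conclusion

The outliers of SURE do not disappear under refinement. For Hilbert–Schmidt operators they make up at least half of all noise realizations, and for regular spectra their share rises from 1/2 to 1 on the root-exponential scale. The discrepancy principle with threshold $m\sigma^2$ stays at 1/2. For polynomial decay its greater robustness is a matter of constants, while from root-exponential decay onwards it also fails less often.

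Our arguments use the singular system throughout. The corresponding probability for $\ell_1$-regularization remains open, as does the exact asymptotic value in Corollary 1.

## A Proofs

We rescale so that $\sigma=1$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ are uniform over the stated range of $\alpha$. A statement holds *whp on an event* if the probability that the event occurs and the statement fails tends to zero. Positive constants $C,c_1,c_2$ do not depend on $m$ or $\alpha$.

Put $\xi_i=\varepsilon_i^2-1$ and $S_k=\sum_{i>k}\xi_i$ for $0\le k\le m$. By the theorems of Donsker and Skorokhod, we may realize all noise vectors and $W$ on one probability space so that
$$\max_k\big|S_k/\sqrt{2m}-W(1-k/m)\big|\to0\quad\text{a.s.}$$
In particular $Z_m=S_0/\sqrt{2m}\to W(1)$.

Let $v(\lambda)=(1-r(\lambda))^2/\lambda$ and $w(\lambda)=(1-r(\lambda)^2)/\lambda$. The function $r$ is non-increasing. So is $w$, because $1-r^2$ is concave and vanishes at $0$. From (1),
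$$\tfrac12\min(1,\lambda)\le1-r\le\min(1,\lambda),\quad \tfrac14\min(\lambda,\tfrac1\lambda)\le v\le\min(\lambda,\tfrac1\lambda),\quad 2-3\lambda\le w\le\min(2,\tfrac1\lambda). \tag{4}$$
Also $\int_{\mathbb R}v(e^s)\,ds=\kappa$.

The error $\hat x_\alpha-x^*$ is the sum of two vectors with squared norms
$$b(\alpha)=\sum r_i^2x_i^2\le\|x\|^2\qquad\text{and}\qquad V(\alpha)=\sum(1-r_i)^2\varepsilon_i^2/\gamma_i^2 .$$
Thus $\ell_m$ is bounded or diverges together with $V/m$. The function $V$ is non-increasing. Define
$$\bar\alpha=\max(\alpha,\gamma_m^2),\qquad \nu(\alpha)=\mathbb EV(\alpha),\qquad\rho(\alpha)=\bar\alpha\,\nu(\alpha),\qquad D(\alpha)=\sum\min(1,\lambda_i).$$
Then $N\le D$, $\rho\le D$, and
$$\rho(\alpha)=\sum v(\lambda_i)\ \text{ for }\alpha\ge\gamma_m^2,\qquad \rho(\alpha)\ge\rho(\gamma_m^2)\ \text{ for }\alpha<\gamma_m^2. \tag{5}$$

The parameter $\hat\alpha$ maximizes $G(\alpha)=\mathrm{SURE}(\infty)-\mathrm{SURE}(\alpha)$. In particular, it never lies where $G<0$. Expanding $y_i^2$ gives
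$$G(\alpha)=\sum\frac{(1-r_i^2)y_i^2-2(1-r_i)}{\gamma_i^2}=\|x\|^2-b(\alpha)+R(\alpha)+G_0(\alpha), \tag{6}$$
where
$$R(\alpha)=2\sum\frac{1-r_i^2}{\gamma_i}x_i\varepsilon_i,\qquad G_0(\alpha)=\frac1\alpha\sum w(\lambda_i)\xi_i-\nu(\alpha).$$
Here $G_0$ is the function $G$ for the data $y=\varepsilon$. Since $G(\alpha)\le2\|y\|^2/\alpha$, we have for any, possibly random, $\alpha'$
$$G(\alpha')\ge1/\alpha'\quad\Longrightarrow\quad\hat\alpha\le2\|y\|^2\alpha'=O_{\mathbb P}(m)\,\alpha'. \tag{7}$$

**Lemma 1.** *For arbitrary singular values and $\|x\|^2=O(m)$, uniformly in $\alpha\in(0,\infty)$,*
$$R(\alpha)=O_{\mathbb P}\big(\sqrt{m/\bar\alpha}\big),\qquad \bar\alpha G_0(\alpha)=2S_{N(\alpha)}-(1+o_{\mathbb P}(1))\rho(\alpha)+o_{\mathbb P}(\sqrt m).$$
*Consequently*
$$\bar\alpha G(\alpha)=2S_{N(\alpha)}-(1+o_{\mathbb P}(1))\rho(\alpha)+o_{\mathbb P}(\sqrt m)+O(m\bar\alpha). \tag{8}$$

*Proof.* We use summation by parts against monotone weights, as in [10, 11]. Write $N=N(\alpha)$.

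For $i\le N$, the weight $(1-r_i^2)/\gamma_i$ is a product of two monotone sequences bounded by $1$ and $\bar\alpha^{-1/2}$. If there is an index $i>N$, then $\bar\alpha=\alpha$. For such $i$ the weight is the product of the monotone sequences $w(\lambda_i)\le2$ and $\gamma_i/\alpha\le\alpha^{-1/2}$. The weights therefore have supremum and total variation at most $C\bar\alpha^{-1/2}$. Kolmogorov's inequality gives $\max_k|\sum_{i\le k}x_i\varepsilon_i|=O_{\mathbb P}(\sqrt m)$, and the bound on $R$ follows.

Next let $w_i=(\bar\alpha/\alpha)w(\lambda_i)$, $w_0=0$ and $w_{m+1}=2$. This sequence is non-decreasing, by (4) and the monotonicity of $w$. So $p_k=(w_{k+1}-w_k)/2$, $0\le k\le m$, is a probability vector, and
$$\bar\alpha G_0(\alpha)+\rho(\alpha)=\sum_i w_i\xi_i=2\sum_kp_kS_k .$$
By (4), $w/2\le2v$ on $[1,\infty)$ and $1-w/2\le6v$ on $(0,1)$. Hence
$$\sum_kp_k|k-N|=\sum_{i\le N}\frac{w_i}2+\sum_{N<i\le m}\Big(1-\frac{w_i}2\Big)\le6\rho(\alpha). \tag{9}$$
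Splitting at $|k-N|=m^{3/4}$ yields
$$\Big|\sum_kp_kS_k-S_N\Big|\le\max_{|j-k|\le m^{3/4}}|S_j-S_k|+12\rho(\alpha)\,m^{-3/4}\max_k|S_k| .$$
The right side is $o_{\mathbb P}(\sqrt m)+o_{\mathbb P}(1)\rho(\alpha)$. Finally, (8) follows from (6) and $\bar\alpha|R|\le O_{\mathbb P}(1)+m\bar\alpha$. ∎

**Lemma 2.** *Under Assumption 1 there are deterministic $0<\alpha_m^-<\alpha_m^+$, for large $m$, such that*
$$D(\alpha_m^-)=o(\sqrt m),\qquad m\alpha_m^+=o(\sqrt m),\qquad m\alpha_m^+\to\infty,$$
*and, in probability, $V(\alpha_m^-)/m\to\infty$ and $V(\alpha_m^+)/m\to0$.*

*Proof.* Let $K=\lceil m^{1/4}\rceil$ and $t=(\sum_{k>K}\bar\gamma_k^2)^{1/2}$, so that $t\to0$. By (4) and the Cauchy–Schwarz inequality,
$$D(\alpha)\le K+2t\sqrt{\nu(\alpha)}.$$
Since $D(0+)=m$, this gives $\nu(0+)>m/t$ for large $m$. Choose $\alpha_m^-$ with $\nu(\alpha_m^-)=m/t$. Then $D(\alpha_m^-)\le\delta\sqrt m$, where $\delta=K/\sqrt m+2\sqrt t\to0$ and $\delta\ge m^{-1/4}$.

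Put $\alpha_m^+=\sqrt{\delta/m}$. From $\alpha\nu(\alpha)\le D(\alpha)$ we get first $\alpha_m^-\le\delta t/\sqrt m<\alpha_m^+$, and then $\nu(\alpha_m^+)\le\sqrt\delta\,m$. Markov's inequality gives $V(\alpha_m^+)=o_{\mathbb P}(m)$.

Since $V$ is a non-negative combination of independent $\chi_1^2$ variables, $\mathbb Ee^{-V/m}\le(1+2\nu/m)^{-1/2}$. At $\alpha_m^-$ this tends to zero. ∎

From now on we set $B_m=\{\hat\alpha<\alpha_m^-\}$.

**Proof of Theorem 1.** (a) For $\alpha\ge\alpha_m^-/2$ we have $D(\alpha)\le2D(\alpha_m^-)=o(\sqrt m)$. On this range $\bar\alpha=\alpha$, and Lemma 1 gives
$$\alpha G_0(\alpha)=2S_0+o_{\mathbb P}(\sqrt m),\qquad\alpha G(\alpha)=2S_0+o_{\mathbb P}(\sqrt m)+O(m\alpha). \tag{10}$$
On $\{W(1)>0\}$ it follows that
$$G(\alpha_m^-/2)=\frac{4S_0+o_{\mathbb P}(\sqrt m)}{\alpha_m^-},\qquad\sup_{\alpha\ge\alpha_m^-}G(\alpha)\le\frac{2S_0+o_{\mathbb P}(\sqrt m)}{\alpha_m^-}.$$
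So $B_m$ holds whp there. On $\{W(1)<0\}$, whp $G<0$ on $[\alpha_m^-,\alpha_m^+]$. Thus whp on $B_m^c$ we have $W(1)<0$ and $\hat\alpha>\alpha_m^+$. By Lemma 2 and the monotonicity of $V$, the $B_m$ are blow-up events.

Whp on $B_m^c$ we also have $G_0(\hat\alpha)\le0$ by (10). Moreover $R(\hat\alpha)=o_{\mathbb P}(m)$ there, because $m\alpha_m^+\to\infty$. For fixed $\alpha$, both $R(\alpha)$ and $G_0(\alpha)$ are $o_{\mathbb P}(m)$. Hence $G(\hat\alpha)\ge G(\alpha)$ and (6) imply $b(\hat\alpha)\le b(\alpha)+o_{\mathbb P}(m)$. Since $V(\hat\alpha)$ and $V(\alpha)$ are at most $V(\alpha_m^+)=o_{\mathbb P}(m)$, the last claim of (a) follows.

(b) We have
$$\mathrm{DP}(\alpha)=S_0+\sum r_i^2\gamma_i^2x_i^2+2\sum r_i^2\gamma_ix_i\varepsilon_i-\sum(1-r_i^2)\varepsilon_i^2. \tag{11}$$
Since $r_i^2\gamma_i^2\le\alpha$, the first sum and the variance of the second are at most $\alpha\|x\|^2$. The third sum has mean at most $2D(\alpha)$. So $\mathrm{DP}(\alpha_m^\pm)=S_0+o_{\mathbb P}(\sqrt m)$. As DP is non-decreasing, whp $\hat\alpha_{\rm DP}\le\alpha_m^-$ on $\{W(1)>0\}$ and $\hat\alpha_{\rm DP}\ge\alpha_m^+$ on $\{W(1)<0\}$.

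(c) We record two facts, which are also used later. The events $F_\eta=\{\max_{t\le\eta}W(1-t)<0\}$ increase to $\{W(1)<0\}$ as $\eta\downarrow0$. By Lemma 1, whp on $F_\eta$,
$$G_0<0\text{ and }G\le Cm\ \text{ on }\{N\le\eta m\},\qquad G<0\ \text{ on }\{N\le\eta m,\ \alpha\le\alpha_m^+\}. \tag{12}$$
Next, $k\bar\gamma_k^2\to0$ and $\bar\alpha\le\gamma_{N(\alpha)}^2$. So uniformly on $\{N\ge\eta m\}$, for large $m$,
$$m\bar\alpha=o(1),\qquad\bar\alpha(G-G_0)=o_{\mathbb P}(1),\qquad\alpha<\alpha_m^-. \tag{13}$$

The event in (c) is $\{M>0\}$, where $M=\sup_{0<\alpha<\infty}\bar\alpha G_0(\alpha)$. The coefficient of $\varepsilon_m^2$ in $\bar\alpha G_0(\alpha)$ is at least $w(1)\ge3/4$ for every $\alpha$. Given the other coordinates, $|M|\le\delta$ therefore confines $\varepsilon_m^2$ to an interval of length at most $8\delta/3$. Hence $\mathbb P(|M|\le\delta)\le C\sqrt\delta$.

On $\{W(1)>0\}$, both $B_m$ and $M>0$ hold whp by (10). On $F_\eta$, (12) and (13) give the following whp:

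- If $M>\delta$, then $G(\alpha)\ge\delta/(2\bar\alpha)>Cm$ for some $\alpha$. So $N(\hat\alpha)>\eta m$ and $B_m$ occurs.
- If $M<-\delta$, then $G<0$ on $(0,\alpha_m^+]$ and $B_m$ does not occur.

Letting $\delta,\eta\to0$ completes the proof. ∎

The next lemma is a classical use of the strong Markov property. The same argument underlies stochastic curtailment of sequential tests [8].

**Lemma 3.** *Let $0<c<\infty$. Almost surely, $W(1-u^2)<cu$ for all $u\in(U_c,1]$, and $W(1)<0$ on $\{U_c=0\}$. Moreover $\mathbb P(U_c>0)=1/(2\Phi(c))$, and (2) holds.*

*Proof.* Let $\tau$ be the first $s\in[0,1]$ with $W(s)=c\sqrt{1-s}$, and $\tau=1$ if there is none. On $\{\tau<1\}$ the path exceeds $W(\tau)$ at times arbitrarily soon after $\tau$, while the boundary decreases. So $U_c=\sqrt{1-\tau}$ almost surely. Together with $W(1)\ne0$, this gives the first two claims.

By the strong Markov property, $W(1)_+$ has the law of $U_c\,(c+Z)_+$, with $Z$ standard normal and independent of $U_c$. Comparing the probabilities of being positive gives $\frac12=\mathbb P(U_c>0)\Phi(c)$. Comparing moments gives (2). ∎

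In the next two proofs we write $L_i=\log\gamma_i^{-2}$, so that $\lambda_i=e^{L-L_i}$ for $\alpha=e^{-L}$.

**Proof of Theorem 3.** We show that, for each $u\in(0,1)$,
$$N(\hat\alpha)\ge u^2m\quad\text{and}\quad\ell_m(\hat\alpha)\ge e^{2au\sqrt m}\qquad\text{whp on }\{U_c>u\}. \tag{14}$$
Both assertions then follow from (13) and Lemma 3, the first by letting $u\downarrow0$.

The event $\{U_c>u\}$ is the union, over rationals $u<u_1<u_2<1$, of the events
$$H=\Big\{\min_{u_1\le s\le u_2}W(1-s^2)>cu_2\Big\}.$$
It suffices to work on one such $H$.

Let $\mathcal I=[2au_1\sqrt m,\,2au_2\sqrt m]$. By (3), the number of $L_i$ within distance $m^{1/4}$ of $\mathcal I$ is $(u_2^2-u_1^2+o(1))m$. Each of them contributes at most $\kappa$ to
$$\int_{\mathcal I}\rho(e^{-L})\,dL=\sum_i\int_{\mathcal I}v(e^{L-L_i})\,dL .$$
Each other index contributes at most $e^{-m^{1/4}}$, since $v(e^s)\le e^{-|s|}$. The average of $\rho$ over $\mathcal I$ is thus at most $(\kappa(u_1+u_2)/(2a)+o(1))\sqrt m$. For large $m$ there is therefore a deterministic $\alpha'$ with $\log(1/\alpha')\in\mathcal I$ and
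$$\rho(\alpha')\le\kappa u_2\sqrt m/a=2\sqrt{2m}\;cu_2 .$$

By (3), $N(\alpha')/m\in[u_1^2-o(1),u_2^2+o(1)]$. So (8) gives $G(\alpha')\ge1/\alpha'$ whp on $H$, and (7) gives $\hat\alpha\le O_{\mathbb P}(m)e^{-2au_1\sqrt m}$.

Take $u_0\in(u,u_1)$ and $k=\lfloor u_0^2m\rfloor$. Whp on $H$ we have $\hat\alpha\le\gamma_k^2$. Hence $N(\hat\alpha)\ge k$ and
$$V(\hat\alpha)\ge\varepsilon_k^2/(4\gamma_k^2)=\exp\big((2au_0+o_{\mathbb P}(1))\sqrt m\big).$$
This proves (14). ∎

**Proof of Theorem 2.** The hypothesis says that $\sqrt i\,(L_{i+1}-L_i)\to a$.

*Case $0<a<\infty$.* Here $L_k=(2a+o(1))\sqrt k$, so (3) and (14) hold. For the matching upper bound we need two lower bounds on $\rho$.

First let $k=N(\alpha)\in[\eta m,(1-\eta)m]$ and $L=\log(1/\alpha)\in[L_k,L_{k+1})$. For fixed $T$, the points $L-L_i$ with $|i-k|\le T\sqrt m$ have spacing $(a+o(1))/\sqrt k$. They span an interval containing $[-aT/2,aT/2]$. View (5) as a Riemann sum, and let $m\to\infty$ and then $T\to\infty$. This gives, uniformly on this range,
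$$\rho(\alpha)\ge(\kappa/a-o(1))\sqrt{k}=2\sqrt{2m}\,\big(c\sqrt{k/m}-o(1)\big). \tag{15}$$

Second, let $k=N(\alpha)\ge m/2$ and $\alpha\ge\gamma_m^2$. The indices $i\in(k-\sqrt m,k]$ have $1\le\lambda_i\le C$. By (4) and both parts of (5),
$$\rho(\alpha)\ge c_1\sqrt m\qquad\text{whenever }N(\alpha)\ge m/2. \tag{16}$$

Fix $u\in(0,1)$ and $\eta<\min(u^2,1/2)$. On $\{U_c<u\}$, Lemma 3 gives $\max_{u^2\le t\le1}(W(1-t)-c\sqrt t)<0$. By (8), (13) and (15), whp on this event $G<0$ on $\{u^2m\le N\le(1-\eta)m\}$.

By (16), whp on $\{2\sqrt2\max_{s\le\eta}W(s)<c_1/2\}$ we also have $G<0$ on $\{N>(1-\eta)m\}$. The probability of this last Brownian event tends to one as $\eta\to0$. Therefore
$$G<0\text{ on }\{N\ge u^2m\}\qquad\text{whp on }\{U_c<u\}. \tag{17}$$

Together, (14) and (17) show that $N(\hat\alpha)/m\to U_c^2$ in probability. On $\{U_c>0\}$ the event $B_m$ holds whp. On $\{U_c=0\}$ we have $W(1)<0$, so (12) and (17) give $G<0$ on $(0,\alpha_m^+]$ whp, and $B_m$ fails. Hence $\mathbb P(B_m)\to\mathbb P(U_c>0)=1/(2\Phi(c))$.

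For the size of the error, put $k=N(\hat\alpha)$. By (4),
$$\frac{\min_i\varepsilon_i^2}{4\gamma_k^2}\le V(\hat\alpha)\le\frac{\|\varepsilon\|^2}{\gamma^2_{\min(k+1,m)}},$$
where the left side is read as $0$ if $k=0$. Whp $\min_i\varepsilon_i^2\ge m^{-3}$. It follows that
$$\log(1+\ell_m(\hat\alpha))=\log(1+V(\hat\alpha))+O(\log m)=2a\sqrt k+o_{\mathbb P}(\sqrt m).$$
Divide by $2\log\operatorname{cond}(A_m)=(2a+o(1))\sqrt m$ to obtain the limit law.

*Case $a=0$.* Fix $\eta$ and $T$. For large $m$, if $k=N(\alpha)\ge\eta m$ and $\alpha\ge\gamma_m^2$, then all $i\in(k-T\sqrt m,k]$ have $\lambda_i\in[1,2]$. By (5), $\rho/\sqrt m\to\infty$ uniformly on $\{N\ge\eta m\}$. By (8) and (13), whp $G<0$ there. Thus $N(\hat\alpha)/m\to0$, and by (12) the event $B_m$ fails whp on $\{W(1)<0\}$. Theorem 1 now gives $\mathbb P(B_m)\to1/2$.

*Case $a=\infty$.* For each $T$ there is $k_T$ with $L_{i+1}-L_i\ge T/\sqrt m$ for $k_T\le i<m$. For $\alpha\ge\gamma_m^2$ this gives
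$$\rho(\alpha)\le k_T+2\sum_{j\ge0}e^{-jT/\sqrt m}\le k_T+2+2\sqrt m/T .$$
So $\rho=o(\sqrt m)$ uniformly on this range.

Fix $t\in(0,1)$. Almost surely $\max_{s\le1-t}W(s)>0$. By (8), whp some $k\ge tm$ satisfies $G(\gamma_k^2)\ge\gamma_k^{-2}$. By (7) and the lower bound on the gaps, $N(\hat\alpha)\ge tm-O_{\mathbb P}(\sqrt m\log m)$. Hence $N(\hat\alpha)/m\to1$ and $\mathbb P(B_m)\to1$. ∎

**Proof of Theorem 4.** Let $\alpha_j=\gamma_{m-j}^2$. Geometric decay gives $\rho(\alpha_j)\le C$. By (9), the variable
$$\Delta_j=\alpha_jG_0(\alpha_j)-2S_{m-j}=\sum_i\big(w_i-2\cdot\mathbf 1_{\{i>m-j\}}\big)\xi_i-\rho(\alpha_j)$$
has second moment at most $C$. For fixed $j$ we also have $\alpha_j(G-G_0)(\alpha_j)=o_{\mathbb P}(1)$.

Fix $\delta>0$. By Chebyshev's inequality there is $n_0\ge1$ such that, with probability at least $1-\delta$, $|\Delta_{4^n}|\le2^n$ for all $n\ge n_0$ with $4^n<m$.

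The sequence $(S_{m-j})_j$ is an initial segment of a centered random walk whose law does not depend on $m$. By the central limit theorem and the zero–one law, that walk almost surely exceeds $2^n$ at time $4^n$ for infinitely many $n$. So there is $n_1$ such that, with probability at least $1-\delta$, this happens for some $n\in[n_0,n_1]$. With $j_1=4^{n_1}$ we obtain
$$\mathbb P(\max G\ge1/\alpha_{j_1})\ge1-2\delta-o(1).$$

For $j_2>j_1$, monotonicity of $r$ gives
$$\sup_{\alpha\ge\alpha_{j_2}}G(\alpha)\le\sum_i\big(1-r(\gamma_i^2/\alpha_{j_2})^2\big)y_i^2/\gamma_i^2 .$$
The right side has mean at most $\|x\|^2+(2j_2+C)/\alpha_{j_2}$. By Markov's inequality it reaches $1/\alpha_{j_1}$ with probability at most $o(1)+(2j_2+C)q_1^{-2(j_2-j_1)}$.

For a large fixed $j_2$ we therefore have $\hat\alpha<\alpha_{j_2}$ with probability at least $1-3\delta-o(1)$. In that case
$$V(\hat\alpha)\ge\varepsilon_{m-j_2}^2\,q_2^{-2j_2}/(4\gamma_m^2).$$
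Since $\|x\|^2=o(\gamma_m^{-2})$ and $\mathbb E\|A^{-1}y-x^*\|^2\le C\gamma_m^{-2}$, the claim follows. ∎

**Proof of Theorem 5.** (a) Suppose $\bar\alpha<m^{-1/2}$. Since $\gamma_k^2\ge c_1/k$, we have $N=N(\alpha)\ge c_2\sqrt m$. If $\alpha\ge\gamma_m^2$, then $\lambda_i$ is of order $(N/i)^{2\beta}$. Thus $v(\lambda_i)\ge c_1N/i$ for all $i>N/2$. With both parts of (5) we get
$$\rho(\alpha)\ge c_1N\log(em/N)\ge c_2\sqrt m\log m .$$
By (8), whp $G<0$ for all such $\alpha$.

If $\bar\alpha\ge m^{-1/2}$, then $G(\alpha)\ge0$ and (8) imply $\nu(\alpha)=\rho(\alpha)/\bar\alpha=O_{\mathbb P}(m)$. So $\nu(\hat\alpha)=O_{\mathbb P}(m)$. By monotonicity, the supremum of $V$ over $\{\nu\le Km\}$ has mean at most $Km$. Hence $V(\hat\alpha)=O_{\mathbb P}(m)$.

(b) We have $J=\int_0^\infty(1+t^{2\beta})^{-1}dt$, and integration by parts gives $\int_0^\infty t^{2\beta}(1+t^{2\beta})^{-2}dt=\theta J$. For the Tikhonov filter, $v=r(1-r)$ and $1-r^2=(1-r)+v$.

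Put $\alpha=sm^{-\beta}$. Riemann sums give, locally uniformly in $s\in(0,\infty)$,
$$\rho(\alpha)/\sqrt m\to\theta Js^{-\theta},\qquad \sum(1-r_i^2)/\sqrt m\to(1+\theta)Js^{-\theta}.$$
Here $N(\alpha)=O(\sqrt m)$ and $m\alpha=o(\sqrt m)$. Also $\operatorname{Var}V/\nu^2\le2/\rho\to0$. From (8), (11) and the monotonicity of DP and $V$ we obtain, locally uniformly in probability,
$$m^{-\beta-1/2}G(\alpha)\to F(s):=2\sqrt2\,W(1)/s-\theta Js^{-1-\theta},$$
$$m^{-1/2}\mathrm{DP}(\alpha)\to\sqrt2\,W(1)-(1+\theta)Js^{-\theta},\qquad m^{-\beta-1/2}V(\alpha)\to\theta Js^{-1-\theta}.$$

It remains to control the two ends of the range. For $s\ge s_1$, (8) gives $m^{-\beta-1/2}G\le O_{\mathbb P}(1)/s_1+o(1)$. For $s\le s_0$, the indices in $(N/2,N]$ and (5) give
$$\rho\ge c_1\bar\alpha^{-\theta}\ge c_1s_0^{-\theta}\sqrt m .$$
So $G<0$ for all $s\le s_0$, with probability tending to one as $m\to\infty$ and then $s_0\to0$.

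On $\{W(1)<0\}$, this and (12) show that $B_m$ fails whp. Both errors are then $O_{\mathbb P}(1)$ by Theorem 1.

On $\{W(1)>0\}$, the function $F$ has a unique maximizer $s_*$, and $F(s_*)>0$. Hence $m^\beta\hat\alpha\to s_*$ in probability. By monotonicity, $m^\beta\hat\alpha_{\rm DP}$ converges to the zero $s_{\rm DP}$ of the limit of $m^{-1/2}\mathrm{DP}$. Explicitly,
$$s_{\rm DP}^{-\theta}=\frac{\sqrt2\,W(1)}{(1+\theta)J},\qquad s_*^{-\theta}=\frac{2\sqrt2\,W(1)}{\theta(1+\theta)J}=4\beta\,s_{\rm DP}^{-\theta}.$$
Insert these values into the limit of $V$. The claim follows from $(1+\theta)/\theta=2\beta+1$ and $b(\alpha)=O(m)=o(m^{\beta+1/2})$. ∎

**Proof of Proposition 1.** Differentiation gives
$$\tfrac12\alpha^2\,\mathrm{SURE}'(\alpha)=\sum(r_i^3y_i^2-r_i^2)\ge S_0+\sum r_i^3\zeta_i-\sum(1-r_i^3)\varepsilon_i^2,$$
where $\zeta_i=\gamma_i^2x_i^2+2\gamma_ix_i\varepsilon_i$.

The weights $r_i^3\in[0,1]$ are non-decreasing in $i$, so $\sum r_i^3\zeta_i\ge\min_{0\le k\le m}\sum_{i>k}\zeta_i$. As $k$ decreases, $\exp(-\frac12\sum_{i>k}\zeta_i)$ is a martingale with mean one. By the maximal inequality, the minimum is at least $-O_{\mathbb P}(1)$.

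For $\alpha\ge\alpha_m^-$, the last sum is at most $3\sum\min(1,\gamma_i^2/\alpha_m^-)\varepsilon_i^2=o_{\mathbb P}(\sqrt m)$. So whp on $\{W(1)>0\}$, SURE has a positive derivative on $[\alpha_m^-,\infty)$. All its local minimizers then lie below $\alpha_m^-$.

Whp on $\{W(1)<0\}$ we have $G(\alpha_m^+)<0=G(\infty)$ by (10). So there is a local minimizer in $(\alpha_m^+,\infty]$. Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** Assumption 1 holds because $A_m$ is a Galerkin matrix of a Hilbert–Schmidt operator. Let $\hat f(\omega)=\int f(t)e^{\mathrm i\omega t}dt$. As $\omega\to\infty$,
$$\hat f(\omega)=C_0\,\omega^{-3/4}e^{-\sqrt\omega}\big(\cos(\omega-\sqrt\omega-3\pi/8)+o(1)\big),\qquad C_0>0. \tag{18}$$
This is the saddle-point formula of [7], and we include its short derivation.

Replace $[-1,1]$ by the two segments through $\mathrm i$. This is allowed because $f$ is analytic inside the triangle and continuous on its closure. The two contributions are complex conjugates. On the right segment put $t=1-z$ with $z=ue^{-\mathrm i\pi/4}/\sqrt{2\omega}$. With $\Lambda=e^{\mathrm i\pi/4}\sqrt{\omega/2}$, its contribution is
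$$\frac{e^{\mathrm i(\omega-\pi/4)}}{\sqrt{2\omega}}\int_0^{2\sqrt\omega}e^{-\Lambda(u+1/u)}\,e^{-1/(4-2z)}\,du .$$
The last factor is bounded and tends to $e^{-1/4}$ locally uniformly in $u$. By Laplace's method at $u=1$, the integral is $(1+o(1))e^{-1/4}e^{-2\Lambda}\sqrt{\pi/\Lambda}$. This proves (18).

The matrix $A_m$ is symmetric and circulant. With $\operatorname{sinc}z=(\sin z)/z$, its eigenvalues are
$$\mu_j=\sum_{n\equiv j\ (\mathrm{mod}\ m)}\frac{\hat f(2\pi ln)}{\hat f(0)}\operatorname{sinc}^2\frac{\pi n}m,\qquad-\frac m2<j\le\frac m2 .$$
The $\operatorname{sinc}^2$ weights sum to one, and the weight of $n=j$ is at least $4/\pi^2$.

The phases $\phi_j=2\pi lj-\sqrt{2\pi lj}$ are equidistributed modulo $2\pi$. This follows from Weyl's criterion, because $\sum_{j\le n}e^{\mathrm ih\phi_j}=O(\sqrt n)$ for each integer $h\ne0$. For $hl\notin\mathbb Z$ this bound comes from summation by parts, and for $hl\in\mathbb Z$ from comparison with the integral.

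Fix $\eta>0$. Apart from a fraction $O(\eta)+o(1)$, the indices $j$ therefore satisfy
$$\eta m\le|j|\le(\tfrac12-\eta)m\qquad\text{and}\qquad|\cos(\phi_{|j|}-3\pi/8)|\ge\eta .$$
For these $j$, the terms $n\ne j$ total at most $C\exp(-\sqrt{\pi lm})$, which is negligible against the term $n=j$. Thus
$$\log(1/|\mu_j|)=\sqrt{2\pi l|j|}+o(\sqrt m).$$
Letting $\eta\to0$, the empirical distribution of $m^{-1/2}\log(1/|\mu_j|)$ converges to the law of $\sqrt{\pi lT}$, with $T$ uniform on $(0,1)$. The singular values are the $|\mu_j|$, so convergence of quantiles gives (3) with $a=\sqrt{\pi l}$. Theorem 3 with $\kappa=1$ gives the bound. ∎
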